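\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,stmaryrd,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\nm}{\mathrel{|\mkern-8.5mu\sim}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\dep}[1]{{=}(#1)}
\newcommand{\W}{\mathbb{W}}
\newcommand{\PDL}{\mathsf{PDL}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Pref}{\mathsf{Pref}}
\newcommand{\PrefP}{\mathsf{Pref}_{\mathsf{P}}}
\newcommand{\PrefCD}{\mathsf{Pref}_{\mathsf{CD}}}
\newcommand{\CD}{\mathsf{CD}}
\newcommand{\EEXP}{\mathsf{2EXPTIME}}
\newcommand{\coNENP}{\mathsf{coNEXPTIME}^{\mathsf{NP}}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Post}{\mathit{Post}}
\newcommand{\qs}{q_{\mathrm{sw}}}
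\newcommand{\rs}{r_{\mathrm{sw}}}
\newcommand{\para}[1]{\par\medskip\noindent\textbf{#1}}

\title{On the Complexity of Reasoning by Cases in\\ Preferential Propositional Dependence Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies preferential propositional dependence logic with the Or rule weakened to constructive dilemma. The two rules are interchangeable over classical logic, but only the second is valid for entailment in dependence logic. Sauerwald, Meier and Kontinen showed that Or collapses preferential dependence logic to classical preferential reasoning. We show that the dilemma has the opposite effect. Over the preferential models that satisfy it, inference from a finite set of conditionals is $\EEXP$-complete, whereas it is $\mathsf{coNP}$-complete with Or and $\coNENP$-complete with neither rule. Hardness holds for a single conditional, with constancy atoms as the only dependence atoms, and it also holds for derivability in System~C extended by the dilemma. For $n$ variables, the deterministic time needed (up to a polynomial in the input size) and the worst-case height of countermodels are both $2^{\Theta(2^n)}$. These bounds need no complexity-theoretic assumption.
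\end{abstract}

\section{Introduction}

In the approach of \citet{KLM}, KLM for short, a conditional $\varphi\nm\psi$ holds when the most preferred models of $\varphi$ satisfy $\psi$. Over classical logic, the resulting relations are those that obey System~P. This system adds to the cumulative System~C one principle of reasoning by cases, which can be written in either of two ways:
\[
\frac{\varphi\nm\gamma\qquad\psi\nm\gamma}{\varphi\lor\psi\nm\gamma}\ \text{(Or)}
\qquad\qquad
\frac{\varphi\nm\gamma\qquad\psi\nm\delta}{\varphi\lor\psi\nm\gamma\lor\delta}\ \text{(Dil)}
\]
KLM take (Or) as a postulate. The \emph{constructive dilemma} (Dil) is then a derived rule, and it gives back (Or) because $\gamma\lor\gamma$ is classically equivalent to $\gamma$.

Dependence logic \citep{V07} evaluates formulas in teams, that is, in sets of valuations. A disjunction splits a team into two parts, so $\gamma\lor\gamma$ can be strictly weaker than $\gamma$. \citet{SMK}, SMK for short, investigate preferential models for propositional dependence logic ($\PDL$), continuing \citet{SK}. They prove that these models always satisfy System~C, and they characterise those that satisfy System~P. In the latter, every dependence atom can be replaced by $\top$ without changing any inference. We call this the \emph{collapse}.

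\para{Motivation.}
The collapse makes System~P unsuitable for defaults about dependencies. Suppose that being a bird normally determines whether an animal flies, $\top\nm\dep{b,f}$, and that we want to suspend this expectation for animals that are unwell. Under System~P this is impossible, since every dependence atom follows from every premise. \citet{SK} accordingly regard (Or) as too restrictive, and they name other axiom systems and their complexity as future work.

However, (Or) already fails for the monotonic entailment of $\PDL$. The form of case analysis that $\PDL$ does validate is (Dil); compare the rules for split disjunction of \citet{YV}. So how much of the collapse survives when (Or) is replaced by (Dil)? Monotonic $\PDL$ entailment must survive, and one might hope that nothing else does. Inference would then reduce to classical preferential reasoning together with $\PDL$ entailment. We show that, on the contrary, a single default can simulate any doubly exponential computation.

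\para{Contributions.}
We write \emph{System~CD} for System~C together with (Dil).
\begin{itemize}
\item{[\emph{Models of System~CD.}]} A preferential model satisfies System~CD exactly when its conditionals survive the deletion of any fixed set of valuations from all its teams (Theorem~\ref{thm:rep}).
\item{[\emph{Complexity of Inference.}]} Inference from finitely many conditionals over these models is $\EEXP$-complete. With $n$ variables it takes time $2^{\Theta(2^n)}$, up to a polynomial in the input size. The lower bound needs just one conditional, and it also applies to derivability in System~CD (Theorem~\ref{thm:main}).
\item{[\emph{Height of Countermodels.}]} For one conditional and one query of size polynomial in $n$, every preferential countermodel that satisfies System~CD may have to contain a chain of $2^{\Omega(2^n)}$ states. This is optimal up to the constant in the exponent (Theorem~\ref{thm:height}).
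\end{itemize}
Table~\ref{tab} compares the three settings. Its first two rows follow from known results by short arguments.

\begin{table}[t]
\centering
\begin{tabular}{llcl}
\toprule
\textbf{Rule imposed} & \textbf{Inference} & \textbf{Height} & \textbf{Result}\\
\midrule
(Or) & $\mathsf{coNP}$-complete & $\le 2$ & Prop.~\ref{prop:base}\\
none & $\coNENP$-complete & $\le 2$ & Prop.~\ref{prop:base}\\
(Dil) & $\EEXP$-complete & $2^{\Theta(2^n)}$ & Thms.~\ref{thm:main}, \ref{thm:height}\\
\bottomrule
\end{tabular}
\caption{Inference over preferential models for $\PDL$. \textbf{Height} is the worst-case height that a countermodel needs for one conditional and $n$ variables.}
\label{tab}
\end{table}

The complexity results of SMK concern the evaluation of a conditional in a given model. We study inference from given conditionals, for which the classical case is due to \citet{LM} and the monotonic case for $\PDL$ to \citet{H19}. \citet{KMS} represent System~C over $\PDL$ by cumulative models, without a rule for disjunction. Our lower bound uses (Dil) as a \emph{ceteris paribus} principle: a default acts on part of a team while the rest is held fixed. Chains of such local improvements are a known source of $\mathsf{PSPACE}$-hardness for CP-nets \citep{GLTW} and for preferences over sets of goods \citep{BEL}. The additional task here is to control alternation and an exponentially long tape with one conditional, in a language that can never require a valuation to be present.

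Sections~\ref{sec:prelim} and~\ref{sec:back} collect definitions and known results. Section~\ref{sec:dil} compares the two rules and characterises the models of System~CD. Section~\ref{sec:compl} contains the upper and lower bounds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\para{Propositional Dependence Logic.}
Let $N$ be a non-empty finite set of variables and $n=|N|$. A \emph{team} is a set of valuations $v\colon N\to\{0,1\}$. Formulas are built with $\land$ and $\lor$ from literals, $\top$, $\bot$ and dependence atoms $\dep{\vec p,q}$. Satisfaction by a team $X$ is defined as follows.
\begin{itemize}
\item A literal holds if it is true under every $v\in X$. The formula $\top$ always holds, and $\bot$ holds only if $X=\emptyset$.
\item $X\models\dep{\vec p,q}$ if any two members of $X$ that agree on $\vec p$ agree on $q$.
\item $X\models\varphi\land\psi$ if $X\models\varphi$ and $X\models\psi$.
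\item $X\models\varphi\lor\psi$ if $X=Y\cup Z$ for some $Y\models\varphi$ and $Z\models\psi$.
\end{itemize}
We write $\sem\varphi$ for the set of teams that satisfy $\varphi$. Entailment $\varphi\models\psi$ and equivalence $\varphi\equiv\psi$ mean $\sem\varphi\subseteq\sem\psi$ and $\sem\varphi=\sem\psi$. Every $\sem\varphi$ contains $\emptyset$ and is \emph{downward closed}, that is, closed under subteams. The converse also holds.

\begin{proposition}[\citealp{YV}]\label{prop:expr}
Every non-empty downward closed set of teams over $N$ equals $\sem\chi$ for some formula $\chi$ over $N$.
\end{proposition}

An atom $\dep{q}$ with empty $\vec p$ is a \emph{constancy atom}. A formula without dependence atoms is \emph{classical}. It holds in a team iff it is true under each member, and its negation is understood in negation normal form. The \emph{flattening} $\varphi^f$ replaces all dependence atoms in $\varphi$ by $\top$.

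For a team $Z$, let $\Theta_Z$ be a classical formula that is true under exactly the valuations in $Z$. By downward closure,
\begin{equation}\label{eq:del}
X\models\varphi\lor\Theta_Z\quad\text{iff}\quad X\setminus Z\models\varphi .
\end{equation}

\para{Computational Complexity.}
Hardness refers to polynomial-time many-one reductions. For $\PDL$, model checking is in $\mathsf{NP}$ \citep{EL} and entailment is $\coNENP$-complete \citep{H19}.

An \emph{alternating machine} has finitely many states $Q$, including an initial state $q_0$, a finite alphabet $\Gamma$, and finitely many \emph{instructions} $(q,a,R)$ with $R\subseteq Q\times\Gamma\times\{-1,+1\}$. We run it on a cyclic tape with $2^m$ cells. Initially the head is at position $0$, and the tape holds the input followed by blanks. The instruction $(q,a,R)$ \emph{applies} when $a$ is read in state $q$, and each move in $R$ then yields a successor configuration. The machine \emph{halts} if no infinite sequence of steps starts in the initial configuration. In that case, a reachable configuration is \emph{accepting} if every instruction that applies to it yields at least one accepting successor.

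This captures the usual definition. An existential step is one instruction listing all moves, and a universal step has one instruction per move. An accepting state has no instruction, and a rejecting state has instructions with $R=\emptyset$. With a clock and tape compression, the simulation of deterministic time by alternating space takes the following form.

\begin{proposition}[\citealp{CKS}]\label{prop:cks}
Let $g$ be a polynomial with natural coefficients and $g(k)>k$. Let $L$ be decidable in deterministic time $2^{O(2^{g(k)})}$ on inputs of length $k$. Then some alternating machine, run on any input $w$ with $2^{g(|w|)}$ cells, halts, and accepts iff $w\in L$.
\end{proposition}

\section{Background on Preferential Logics}\label{sec:back}

A \emph{preferential model} $\W=\langle\mathcal S,\ell,\prec\rangle$ consists of a set of states, a map $\ell$ from states to teams, and a strict partial order on the states. Each set $S(\varphi)=\{s\mid\ell(s)\models\varphi\}$ must be \emph{smooth}: each of its non-minimal elements lies above a minimal one. We put $\varphi\nm_\W\psi$ if $\ell(s)\models\psi$ for all minimal elements $s$ of $S(\varphi)$, and we call such relations \emph{preferential}. The \emph{height} of $\W$ is the supremum of the sizes of its chains.

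The empty team is allowed as a label, but it can be avoided. Delete every state that is labelled $\emptyset$ or lies above such a state. The remaining states form an initial segment of $\prec$, and a deleted state can be minimal in some $S(\varphi)$ only if its label is $\emptyset$. So the result is a preferential model with the same relation.

System~C consists of the following rules, and System~P adds (Or).
\begin{gather*}
\varphi\nm\varphi\ \text{(Ref)}\qquad
\frac{\varphi\equiv\psi\quad\varphi\nm\gamma}{\psi\nm\gamma}\ \text{(LLE)}\qquad
\frac{\gamma\nm\varphi\quad\varphi\models\psi}{\gamma\nm\psi}\ \text{(RW)}\\[1ex]
\frac{\varphi\nm\psi\quad\varphi\land\psi\nm\gamma}{\varphi\nm\gamma}\ \text{(Cut)}\qquad
\frac{\varphi\nm\psi\quad\varphi\nm\gamma}{\varphi\land\psi\nm\gamma}\ \text{(CM)}
\end{gather*}
A model satisfies a rule or a conditional if its relation does.

\begin{proposition}[SMK, Proposition~12 and Theorems~16 and~20 of the arXiv version]\label{prop:smk}
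Let $\W$ be a preferential model.
\begin{enumerate}[(a)]
\item $\W$ satisfies System~C.
\item $\W$ satisfies System~P iff for every state $s$ with $|\ell(s)|>1$ there is $t\prec s$ with $\ell(t)\subsetneq\ell(s)$.
\item Suppose that $\W$ satisfies System~P and has no empty label. Let $\W'$ be the classical preferential model formed by its states with singleton labels. Then $\varphi\nm_\W\psi$ iff $\varphi^f\nm_{\W'}\psi^f$.
\end{enumerate}
\end{proposition}

\section{On the Relationship of System~CD to System~P}\label{sec:dil}

We first locate (Dil) among the weakenings of (Or). It is the strongest rule of its shape that $\PDL$ entailment satisfies. The collapse, on the other hand, is already caused by the idempotence of disjunction that (Or) contains. This last observation is essentially in SMK's proof of Proposition~\ref{prop:smk}(b).

\begin{proposition}\label{prop:rules}
\begin{enumerate}[(a)]
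\item System~P implies System~CD, and $\models$ satisfies System~CD.
\item Let $F$ map pairs of formulas to formulas. If $\models$ is closed under the rule ``from $\varphi\nm\gamma$ and $\psi\nm\delta$ infer $\varphi\lor\psi\nm F(\gamma,\delta)$'', then this rule follows from (Dil) and (RW).
\item A preferential model satisfies System~P iff it satisfies $\varphi\lor\varphi\nm\varphi$ for all $\varphi$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Both $\gamma$ and $\delta$ entail $\gamma\lor\delta$, so (RW) and (Or) yield (Dil). The claim about $\models$ is immediate from the semantics.

(b) Taking $\varphi=\gamma$ and $\psi=\delta$ shows that $\gamma\lor\delta\models F(\gamma,\delta)$.

(c) The conditionals follow from (Ref) and (Or). Conversely, suppose that the condition in Proposition~\ref{prop:smk}(b) fails at a state $s$ with label $X$. By smoothness, some $t\preceq s$ is minimal in $S(\Theta_X)$, and its label must be $X$. Let $\varphi$ define the proper subteams of $X$. As $|X|>1$, we have $\varphi\lor\varphi\equiv\Theta_X$. Hence $t$ refutes $\varphi\lor\varphi\nm\varphi$.
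\end{proof}

For a team $Z$, let $\W-Z$ be obtained from $\W$ by changing each label $\ell(s)$ to $\ell(s)\setminus Z$. By~\eqref{eq:del}, the states that satisfy $\varphi$ in $\W-Z$ are those that satisfy $\varphi\lor\Theta_Z$ in $\W$. So $\W-Z$ is a preferential model, and
\begin{equation}\label{eq:shift}
\varphi\nm_{\W-Z}\psi\quad\text{iff}\quad\varphi\lor\Theta_Z\nm_\W\psi\lor\Theta_Z .
\end{equation}
Let $\W^*$ be the disjoint union of the models $\W-Z$ over all teams $Z$, with states of different components incomparable. Its relation is the intersection of the relations of its components, one of which is $\W$.

\begin{theorem}\label{thm:rep}
For a preferential model $\W$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\W$ satisfies System~CD.
\item ${\nm_\W}\subseteq{\nm_{\W-Z}}$ for every team $Z$.
\item ${\nm_\W}={\nm_{\W^*}}$.
\end{enumerate}
Moreover, $\W^*$ satisfies System~CD for every preferential model $\W$.
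\end{theorem}
\begin{proof}
Statements (ii) and (iii) are equivalent by the description of $\nm_{\W^*}$. To get (ii) from (i), apply (Dil) to $\varphi\nm\psi$ and $\Theta_Z\nm\Theta_Z$, and use~\eqref{eq:shift}.

Assume (ii). Let $\varphi\nm_\W\gamma$ and $\psi\nm_\W\delta$, and let $s$ be minimal in $S(\varphi\lor\psi)$. By downward closure, $\ell(s)$ is a disjoint union of teams $Y\models\varphi$ and $Z\models\psi$. In $\W-Z$, the state $s$ has label $Y$. It is minimal for $\varphi$ there, because any $t$ with $\ell(t)\setminus Z\models\varphi$ satisfies $\varphi\lor\psi$ in $\W$. So (ii) gives $Y\models\gamma$. Symmetrically $Z\models\delta$, and hence $\ell(s)\models\gamma\lor\delta$. This proves (Dil), and System~C holds by Proposition~\ref{prop:smk}(a).

Finally, each component of $\W^*-Z$ has the form $\W-(Z'\cup Z)$ and is thus a copy of a component of $\W^*$. Therefore $\W^*$ satisfies (ii).
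\end{proof}

\begin{example}
Write valuations as bit strings for $b$ (bird), $f$ (flies) and $u$ (unwell). Let $\W$ be the chain $\{110,000\}\prec\{111,101\}$. Then $\W^*$ satisfies System~CD. It satisfies $\top\nm\dep{b,f}$, since the least state of each component is labelled by a subteam of $\{110,000\}$. Its component $\W$ refutes both $\top\nm\dep{f}$ and $u\nm\dep{b,f}$. So one dependency is expected, another is not, and the first is withdrawn on learning $u$.
\end{example}

\section{Complexity of Inference}\label{sec:compl}

For a class $\mathcal C$ of relations between formulas, we consider the following problem.
\begin{center}
\begin{tabular}{lp{10.5cm}}
\toprule
\textbf{Problem:} & $\Inf(\mathcal C)$\\
\midrule
\textbf{Input:} & A set $N$ of $n$ variables, a finite set $K$ of conditionals over $N$, and a query $\varphi\nm\psi$ over $N$.\\
\textbf{Question:} & Does every relation over $N$ in $\mathcal C$ that contains $K$ contain the query?\\
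\bottomrule
\end{tabular}
\end{center}
Let $\Pref$ be the class of preferential relations, and let $\PrefP$ and $\PrefCD$ be the subclasses that satisfy System~P and System~CD. Let $\CD$ be the class of all relations that satisfy System~CD, so that $\Inf(\CD)$ is derivability in that system. A \emph{countermodel} is a preferential model that satisfies $K$ and refutes the query. A \emph{CD-countermodel} is one that also satisfies System~CD.

\para{Inference with Or and without a Rule for Cases.}
These two settings serve for comparison. The small-model argument adapts the classical one \citep{LM}.

\begin{proposition}\label{prop:base}
$\Inf(\PrefP)$ is $\mathsf{coNP}$-complete, and $\Inf(\Pref)$ is $\coNENP$-complete. In both cases, a negative instance has a countermodel of the required kind with at most $|K|+1$ states.
\end{proposition}
\begin{proof}
Take a countermodel and a state $s$ that is minimal in $S(\varphi)$ and fails $\psi$. Let $J\subseteq K$ consist of the conditionals whose antecedent holds at some state $t\preceq s$. While $J\neq\emptyset$, let $\chi$ define the union of the sets $\sem\alpha$ over the antecedents $\alpha$ in $J$. Choose $t\preceq s$ minimal in $S(\chi)$, append a copy of $t$ to a list, and remove from $J$ all conditionals whose antecedent holds at $t$. At the end, append a copy of $s$.

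For each conditional in $K$, the first listed state that satisfies its antecedent, if any, was minimal for this antecedent and so satisfies the consequent. The only listed states that satisfy $\varphi$ are copies of $s$. Thus the list is a linearly ordered countermodel with at most $|K|+1$ states.

For $\Pref$, such a list can be guessed in exponential time and verified with an $\mathsf{NP}$ oracle for model checking. For $K=\emptyset$ the problem is $\PDL$ entailment, which gives hardness.

For $\PrefP$, remove empty labels and apply Proposition~\ref{prop:smk}(b) and~(c). Since $\{v\}\models\chi$ iff $\chi^f$ is true under $v$, the relations in $\PrefP$ are exactly those of models with singleton labels. The construction above preserves this property. The problem is then classical preferential inference on the flattened instance, which is $\mathsf{coNP}$-complete \citep{LM}.
\end{proof}

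\para{The Upper Bound for System~CD.}
Fix $K$ and a query $\varphi\nm\psi$. An \emph{objection} to a team $X$ consists of a conditional $\alpha\nm\beta$ in $K$ and a subteam $Y\subseteq X$ with $Y\models\alpha$ and $Y\not\models\beta$. A team $X'$ \emph{answers} the objection if $X'\setminus(X\setminus Y)\models\alpha$.

\begin{lemma}\label{lem:descent}
Let $\W$ satisfy $K$ and System~CD. Let $(\alpha\nm\beta,Y)$ be an objection to $\ell(t)$, and put $Z=\ell(t)\setminus Y$. Then there is $t'\prec t$ with $\ell(t')\setminus Z\models\alpha\land\beta$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:rep}, $\W-Z$ satisfies $\alpha\nm\beta$. In that model $t$ has label $Y$, so it satisfies $\alpha$ but is not minimal for $\alpha$. Smoothness gives a state $t'\prec t$ that is minimal for $\alpha$ and hence satisfies $\beta$.
\end{proof}

Call a team \emph{admissible} if it does not satisfy $\varphi\land\psi$. Let $G_0=\emptyset$, and let $G_{k+1}$ consist of the admissible teams to which every objection is answered by a member of $G_k$. These sets increase and reach a fixed point $G$ after at most $2^{2^n}$ steps. The stages are analogous to the tolerance partition of \citet{P90}.

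\begin{lemma}\label{lem:fix}
A CD-countermodel exists iff some team in $G$ satisfies $\varphi$. In that case there is one of height at most $2^{2^n}$.
\end{lemma}
\begin{proof}
``$\Leftarrow$'': Order $G$ linearly so that each $G_k$ is an initial segment. Let $\W$ be the resulting model, with each team as its own label. The least team that satisfies $\varphi$ is admissible, so it fails $\psi$. Hence $\W$ and $\W^*$ refute the query. The model $\W^*$ has height $|G|$ and satisfies System~CD by Theorem~\ref{thm:rep}.

It remains to show that every $\W-Z$ satisfies every $\alpha\nm\beta$ in $K$. Let $X\in G$ be least with $X\setminus Z\models\alpha$, and suppose that $Y=X\setminus Z$ fails $\beta$. This is an objection to $X$, so some $X'\prec X$ answers it. As $X\setminus Y\subseteq Z$, downward closure gives $X'\setminus Z\models\alpha$. This contradicts the choice of $X$.

``$\Rightarrow$'': In a CD-countermodel, let $s$ be minimal in $S(\varphi)$ and fail $\psi$. All states $t\preceq s$ have admissible labels. Let $B$ be the set of those labels that lie outside $G$. It suffices to show that $B=\emptyset$, so suppose otherwise.

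For each $X\in B$, choose an objection $(\alpha_X\nm\beta_X,Y_X)$ that no member of $G$ answers. By Proposition~\ref{prop:expr}, there is a formula $\chi$ with
\[
\sem\chi=\bigcup_{X\in B}\sem{\alpha_X\lor\Theta_{X\setminus Y_X}} .
\]
By~\eqref{eq:del}, this set contains $B$ and is disjoint from $G$. Smoothness gives a state $t\preceq s$ that is minimal in $S(\chi)$, and its label lies in $B$. Lemma~\ref{lem:descent}, applied to the objection chosen for $\ell(t)$, gives a state $t'\prec t$ in $S(\chi)$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:upper}
An instance $I$ of $\Inf(\PrefCD)$ can be decided in time $2^{O(2^n)}\cdot|I|^{O(1)}$.
\end{lemma}
\begin{proof}
Compute $\sem\chi$ bottom-up for every subformula $\chi$ of the instance. Then compute $G$ in at most $2^{2^n}$ rounds, each of which runs through all conditionals and all triples of teams $X,Y,X'$. Apply Lemma~\ref{lem:fix}.
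\end{proof}

\para{The Lower Bound for System~CD.}
Fix an alternating machine $\mathcal M$. Let $m\ge1$ and $M=2^m$, and let $w$ be an input with $|w|\le M$ on which $\mathcal M$ halts with $M$ cells. Positions are taken modulo $M$, and $w_i$ is the initial symbol at position $i$.

A team will store a configuration. An objection removes the head, the scanned cell and a flag that names an instruction. The query forces all three gaps to be filled again, and the returning flag lets the conditional check that the new head and cell obey that instruction. Our query will not control the initial tape, which may even hold several symbols per position. The computation therefore begins with a sweep that overwrites it.

Add a new state $\qs$ and a new instruction name $\rs$ for the sweep. Pad the states and the symbols to $2^d$ elements each, and the instructions to $2^{d+1}$ elements, where $d$ depends only on $\mathcal M$. The padding instructions are called \emph{idle}, and we make sure that there is at least one. Let
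\[
N=\{z_1,z_2,\;y_1,\dots,y_d,\;x_1,\dots,x_m\},\qquad n=m+d+2 .
\]
The variables $\vec x$ encode a position $i$. Every valuation is of exactly one of three \emph{kinds}:
\begin{itemize}
\item a \emph{flag} $\mathsf f(r,i)$ if $z_1=1$, where $z_2\vec y$ encodes the instruction $r$;
\item a \emph{head} $\mathsf h(q,i)$ if $z_1=0$ and $z_2=1$, where $\vec y$ encodes the state $q$;
\item a \emph{cell} $\mathsf c(a,i)$ if $z_1=z_2=0$, where $\vec y$ encodes the symbol $a$.
\end{itemize}
Let $\mathit{flag}$, $\mathit{head}$ and $\mathit{cell}$ be classical formulas for the kinds. We partition the valuations into \emph{slots}: each flag is a slot of its own, the set $H$ of all heads is a slot, and for each $i$ the set $C_i$ of cells with position $i$ is a slot. A team is \emph{full} if it meets every slot.

Two relations $\Pre$ and $\Post$ on triples of a flag, a head and a cell describe the situation before and after a step. They consist of the following triples, for all positions $i$ and $j$.
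\begin{itemize}
\item For an instruction $r=(q,a,R)$ of $\mathcal M$:
\begin{align*}
&(\mathsf f(r,j),\mathsf h(q,i),\mathsf c(a,i))\in\Pre,\\
&(\mathsf f(r,j),\mathsf h(q',i+e),\mathsf c(a',i))\in\Post\quad\text{for all }(q',a',e)\in R.
\end{align*}
\item For the sweep, with $q'_i=\qs$ if $i<M-1$ and $q'_{M-1}=q_0$:
\begin{align*}
&(\mathsf f(\rs,j),\mathsf h(\qs,i),\mathsf c(a,i))\in\Pre\quad\text{for all symbols }a,\\
&(\mathsf f(\rs,j),\mathsf h(q'_i,i+1),\mathsf c(w_i,i))\in\Post.
\end{align*}
\end{itemize}
Flags of idle instructions occur in neither relation. The relations are disjoint, because head and cell have equal positions in $\Pre$ and different positions in $\Post$. A team \emph{respects} a relation $T$ if every triple of a flag, a head and a cell taken from the team lies in $T$.

\begin{lemma}\label{lem:formulas}
In time polynomial in $m+|w|$ one can construct formulas $\varepsilon$, $\alpha$ and $\beta$, whose dependence atoms are all constancy atoms, such that:
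\begin{enumerate}[(a)]
\item $X\models\varepsilon$ iff $X$ is not full;
\item $X\models\alpha$ iff $X$ has at most one flag and at most one head, all its cells have the same position, and it respects $\Pre\cup\Post$;
\item $X\models\beta$ iff $X$ has at most one member of each kind and respects $\Post$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We add guards to the formula $\bigvee_p\dep p$, which says that some valuation is absent \citep{HKVV}. Each slot is obtained by fixing the values of some variables. Let $\mathit{fix}_p$ be $\top$ for $p\in\{z_1,z_2\}$, let it be $\mathit{flag}$ for $p$ in $\vec y$, and let it be $\mathit{flag}\lor\mathit{cell}$ for $p$ in $\vec x$. It is true under exactly the valuations whose slot fixes $p$. Put
\[
\varepsilon=\bigvee_{p\in N}\bigl(\mathit{fix}_p\land\dep p\bigr).
\]
Suppose that $X$ misses the slot of a valuation $u$. Each $v\in X$ then differs from $u$ at some variable $p$ that the slot of $v$ fixes. Assign $v$ to the disjunct for $p$. All valuations assigned to that disjunct give $p$ the value $1-u(p)$, so $X\models\varepsilon$.

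Conversely, let $X=\bigcup_pX_p$ with $X_p\models\mathit{fix}_p\land\dep p$. Choose $u$ with $u(p)\neq v(p)$ for all $p$ and all $v\in X_p$. Since the slot of $v\in X_p$ fixes $p$, it does not contain $u$. So $X$ misses the slot of $u$.

(b), (c) Let $\theta=\bigwedge_{p\in N}\dep p$. The formula
\[
(\mathit{flag}\land\theta)\lor(\mathit{head}\land\theta)\lor(\mathit{cell}\land\theta)
\]
allows at most one member of each kind. For $\alpha$, replace the last $\theta$ by $\bigwedge_k\dep{x_k}$. It remains to express that a team respects $\Post$ or $\Pre\cup\Post$.

A \emph{box} is a product $A_1\times A_2\times A_3$ of a set of flags, a set of heads and a set of cells, each given by a classical formula. The formula $\kappa=\dep{z_1}\land(z_1\lor\dep{z_2})$ says that all members of a team have the same kind. Hence
\begin{equation}\label{eq:box}
\neg(A_1\lor A_2\lor A_3)\lor\kappa\lor\kappa
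\end{equation}
holds iff the team meets at most two of $A_1,A_2,A_3$, that is, iff it contains no triple from the box.

Call a relation \emph{short} if its complement is given as a union of polynomially many boxes of polynomial size. Respecting a short relation is expressed by a conjunction of formulas~\eqref{eq:box}. The intersection of two short relations is short, by concatenating the lists of boxes. Their union is also short, by intersecting the boxes pairwise.

A classical condition of polynomial size on one component is short. So is the condition that the position of the head equals the position of the cell plus $e$, for $e\in\{-1,0,1\}$. Indeed, the $k$th bit of $i+e$ is given by a formula of size $O(m)$ in the bits of $i$, and a disagreement in bit $k$ is a union of two boxes. Being of the form $\mathsf c(w_i,i)$ for some $i$ is a classical condition of polynomial size, as $w_i$ is blank for $i\ge|w|$.

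Both $\Post$ and $\Pre\cup\Post$ arise from such conditions by a number of unions and intersections that depends only on $\mathcal M$. So they are short, and their boxes can be listed in polynomial time.
\end{proof}

Note that $\beta\models\alpha$ and $\beta\models\varepsilon$. With $h_0=\mathsf h(\qs,0)$, our instance is
\begin{equation}\label{eq:inst}
K=\{\alpha\nm\beta\},\qquad\text{query }\ \varphi\nm\varepsilon,\qquad\text{where }\ \varphi=\varepsilon\lor\Theta_{\{h_0\}} .
\end{equation}
Since $\varepsilon\models\varphi$, the admissible teams are exactly the full ones.

A \emph{board} is a team of one of the following two types.
\begin{itemize}
\item A \emph{sweep board at $i$}, for $0\le i<M$, is a full team $X$ with $X\cap H=\{\mathsf h(\qs,i)\}$ and $X\cap C_k=\{\mathsf c(w_k,k)\}$ for all $k<i$. Only the instruction $\rs$ applies to it.
\item A \emph{work board} encodes a configuration of $\mathcal M$ that is reachable on $w$. It consists of all flags, the head of the configuration and its $M$ cells. The instructions that apply to it are those that apply to the configuration.
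\end{itemize}
By~\eqref{eq:del}, the full teams that satisfy $\varphi$ are exactly the sweep boards at $0$. A board is \emph{clean} if it meets each slot exactly once.

Let $X$ be a board whose head has position $i$, let $r$ apply to $X$, and let $f$ be a flag with instruction $r$. Put
\begin{equation}\label{eq:YZ}
Y=\{f\}\cup(X\cap H)\cup(X\cap C_i),\qquad Z=X\setminus Y .
\end{equation}
The \emph{$r$-successors} of $X$ are the teams $Z\cup\{f,h,c\}$ with $(f,h,c)\in\Post$ and $c\in C_i$. They do not depend on the choice of $f$. For a work board, they encode the successor configurations under $r$. A sweep board at $i$ has one successor. It is a sweep board at $i+1$ if $i<M-1$, and otherwise the work board of the initial configuration. Successors of clean boards are clean.

As $\mathcal M$ halts, there is no infinite sequence of successors. We may therefore call a board \emph{accepting} if, for every instruction $r$ that applies to it, some $r$-successor is accepting. Each sweep board is accepting iff $\mathcal M$ accepts $w$.

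\begin{lemma}\label{lem:step}
Let $X$ be a board. For $r$, $Y$ and $Z$ as in~\eqref{eq:YZ}:
\begin{enumerate}[(a)]
\item $Y$ is an objection to $X$, and every $r$-successor answers it;
\item every full team $X'$ with $X'\setminus Z\models\beta$ is a subteam of an $r$-successor.
\end{enumerate}
Moreover, if $X$ is clean, then every objection to $X$ has the form~\eqref{eq:YZ}.
\end{lemma}
\begin{proof}
(a) The team $Y$ contains at least one triple of a flag, a head and a cell, and all such triples lie in $\Pre$. As $\Pre\cap\Post=\emptyset$, it satisfies $\alpha$ and fails $\beta$. Removing $Z$ from an $r$-successor leaves a triple in $\Post$, which satisfies $\alpha$.

(b) The team $Z$ misses the slots $\{f\}$, $H$ and $C_i$. So $X'\setminus Z$ contains $f$, a head $h$ and a cell $c\in C_i$. By $\beta$, it contains nothing else, and $(f,h,c)\in\Post$. Thus $X'\subseteq Z\cup\{f,h,c\}$.

Finally, a subteam of a clean board that satisfies $\alpha$ has at most one member of each kind. If it fails $\beta$, it is a triple in $\Pre$. Its cell is then the scanned one, and its flag names an instruction that applies.
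\end{proof}

\begin{lemma}\label{lem:acc}
If $\mathcal M$ accepts $w$, then~\eqref{eq:inst} has a CD-countermodel.
\end{lemma}
\begin{proof}
We show by well-founded induction that every clean accepting board lies in $G$. Such a board is full and hence admissible. By Lemma~\ref{lem:step}, each objection to it belongs to an instruction $r$ that applies, and is answered by every $r$-successor. One of these is accepting and clean, so it lies in $G$. Hence so does the board.

In particular, $G$ contains a clean sweep board at $0$. This team satisfies $\varphi$, and Lemma~\ref{lem:fix} applies.
\end{proof}

For the converse we give a derivation that uses only the rules of System~CD. It rests on the fact that a team with a gap can be damaged beyond repair.

\begin{lemma}\label{lem:gap}
Every team $X$ that is not full has a subteam $Y\models\alpha$ such that $(X\setminus Y)\cup Y'$ is not full for any $Y'\models\beta$.
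\end{lemma}
\begin{proof}
If $X$ misses a flag, let $Y=X\cap\{f\}$ for some other flag $f$. If $X$ misses a slot $C_i$, let $Y=X\cap C_{i+1}$. In these cases two flags or two cells would have to be supplied, which $\beta$ forbids.

Otherwise $X$ misses only $H$. Let $Y=\{f\}\cup(X\cap C_0)$, where $f$ is a flag with an idle instruction. This team has no head, so it satisfies $\alpha$. A team $Y'$ that fills all gaps of $X\setminus Y$ contains $f$, a head and a cell. It therefore does not respect $\Post$.
\end{proof}

\begin{lemma}\label{lem:rej}
If $\mathcal M$ does not accept $w$, then $\varphi\nm\varepsilon$ is derivable from $\alpha\nm\beta$ in System~CD.
\end{lemma}
\begin{proof}
For a downward closed set $E\supseteq\sem\beta$ of teams, define
\begin{align*}
\partial E&=\{Z\mid Z\cup Y'\in E\text{ for all }Y'\models\beta\},\\
\Phi(E)&=\{Y\cup Z\mid Y\models\alpha,\ Z\in\partial E\}.
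\end{align*}
Both sets contain $\emptyset$, are downward closed, and are monotone in $E$. Let $E_0=\sem\varepsilon$ and $E_{k+1}=\Phi(E_k)$. Lemma~\ref{lem:gap} gives $E_0\subseteq E_1$, so the sequence is well defined and increasing. Choose $\zeta_k$ with $\sem{\zeta_k}=\partial E_k$, and put $\varepsilon_0=\varepsilon$ and $\varepsilon_{k+1}=\alpha\lor\zeta_k$. Then $\sem{\varepsilon_k}=E_k$.

We derive $\varepsilon_k\nm\varepsilon$ by induction on $k$. The case $k=0$ is (Ref). Applying (Dil) to $\alpha\nm\beta$ and $\zeta_k\nm\zeta_k$ gives $\varepsilon_{k+1}\nm\beta\lor\zeta_k$. Since $\beta\lor\zeta_k\models\varepsilon_k$, (RW) gives $\varepsilon_{k+1}\nm\varepsilon_k$. As $\varepsilon_{k+1}\land\varepsilon_k\equiv\varepsilon_k$, the induction hypothesis and (LLE) give $\varepsilon_{k+1}\land\varepsilon_k\nm\varepsilon$. Now (Cut) yields $\varepsilon_{k+1}\nm\varepsilon$.

Fix $k$ with $\Phi(E_k)=E_k$. We show by well-founded induction that every non-accepting board $X$ lies in $E_k$. Some instruction $r$ applies to $X$ and has only non-accepting successors, all of which lie in $E_k$. Take $Y$ and $Z$ from~\eqref{eq:YZ}, and let $Y'\models\beta$. By Lemma~\ref{lem:step}(b), the team $Z\cup Y'$ is not full or is a subteam of an $r$-successor. In both cases it lies in $E_k$. So $Z\in\partial E_k$, and $X=Y\cup Z\in\Phi(E_k)=E_k$.

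Every team that satisfies $\varphi$ is not full or is a sweep board, and sweep boards are non-accepting. Hence $\varphi\models\varepsilon_k$. From $\varepsilon_k\nm\varepsilon$ we get $\varepsilon_k\nm\varphi$ by (RW), then $\varepsilon_k\land\varphi\nm\varepsilon$ by (CM), and finally $\varphi\nm\varepsilon$ by (LLE).
\end{proof}

\begin{theorem}\label{thm:main}
$\Inf(\PrefCD)$ is $\EEXP$-complete and is decidable in time $2^{O(2^n)}\cdot|I|^{O(1)}$. Moreover, there is a constant $\eta>0$ such that, for every class $\mathcal C$ with $\PrefCD\subseteq\mathcal C\subseteq\CD$:
\begin{enumerate}[(a)]
\item $\Inf(\mathcal C)$ is $\EEXP$-hard;
\item no deterministic algorithm decides $\Inf(\mathcal C)$ in time $2^{\eta2^n}\cdot|I|^{O(1)}$.
\end{enumerate}
Both lower bounds hold for instances with $|K|=1$ in which all dependence atoms are constancy atoms.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. By Lemmas~\ref{lem:acc} and~\ref{lem:rej}, the instance~\eqref{eq:inst} is positive for $\Inf(\mathcal C)$ iff $\mathcal M$ does not accept $w$. Proposition~\ref{prop:cks} and Lemma~\ref{lem:formulas} therefore reduce the complement of any language in $\EEXP$ to $\Inf(\mathcal C)$. As $\EEXP$ is closed under complement, (a) follows.

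For (b), the time hierarchy theorem gives a language $L$ that is decidable in time $O(2^{4\cdot2^k})$ but not in time $O(2^{2\cdot2^k})$, where $k$ is the input length. Apply Proposition~\ref{prop:cks} with $g(k)=k+1$. The resulting instances have size polynomial in $k$ and $n=k+d+3$ variables. For $\eta=2^{-d-3}$, an algorithm as in (b) would decide $L$ in time $2^{2^k}\cdot k^{O(1)}$, which is impossible.
\end{proof}

Classical preferential inference and $\PDL$ entailment both lie in $\mathsf{EXPSPACE}$. This has the following consequence for the weaker collapse suggested in the introduction.

\begin{corollary}
Unless $\mathsf{EXPSPACE}=\EEXP$, no polynomial-time algorithm with oracles for classical preferential inference and for $\PDL$ entailment decides $\Inf(\PrefCD)$, even for one conditional.
\end{corollary}

\para{The Height of Countermodels.}
The same construction separates System~CD from the settings of Proposition~\ref{prop:base} without any assumption. In those settings, two states suffice for one conditional.

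\begin{theorem}\label{thm:height}
Every negative instance of $\Inf(\PrefCD)$ has a CD-countermodel of height at most $2^{2^n}$. For all sufficiently large $n$, there is a negative instance with $n$ variables, one conditional and size polynomial in $n$, all of whose CD-countermodels have height $2^{\Omega(2^n)}$.
\end{theorem}
\begin{proof}
The first claim is part of Lemma~\ref{lem:fix}. For the second, let $w$ be a single marker symbol. Let $\mathcal M$ be a deterministic machine that uses the other $M-1$ cells of the cyclic tape as a binary counter and accepts when the counter overflows. It takes at least $2^{M-1}$ steps. By Lemma~\ref{lem:acc}, the instance~\eqref{eq:inst} is negative.

In any CD-countermodel, take a state $s$ that is minimal in $S(\varphi)$ and fails $\varepsilon$. Its label is a sweep board at $0$. All states below $s$ fail $\varphi$, so their labels are full.

Suppose that $t\preceq s$ is labelled by a board to which an instruction applies. Lemmas~\ref{lem:descent} and~\ref{lem:step} give a state $t'\prec t$ whose label is a full subteam of the successor. A full subteam of a sweep board at $i$ is again a sweep board at $i$, and a work board has no proper full subteam. Repeating this step therefore gives a descending chain that passes through the sweep and then through the whole computation. It has at least $2^{M-1}$ states, where $M=2^{n-d-2}$.
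\end{proof}

\section{Conclusion}\label{sec:concl}

The collapse found by SMK depends on which of two classically equivalent rules is chosen for reasoning by cases. It already follows from the idempotence contained in (Or). With (Dil) instead, dependencies can be expected and withdrawn, and inference from one conditional is $\EEXP$-complete.

For derivability in System~CD we have proved only the lower bound. We do not claim that the system is complete for its preferential models, and its exact complexity remains open. It would also be interesting to know whether the doubly exponential bound persists for ranked models, or when the conditionals contain no disjunction above a dependence atom.

\end{document}
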